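\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{A\hspace{-2pt}}
\newcommand{\E}{\mathsf E}
\newcommand{\Pb}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\bP}{\bar{\mathrm P}}
\newcommand{\bM}{\mathbf M}
\newcommand{\rQ}{\mathrm Q}
\newcommand{\tail}{\overline\Phi}

\title{Where the Gaussian approximation for averaged\\ entropy-regularized Q-learning ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the tail of the Polyak--Ruppert average of entropy-regularized Q-learning with linear function approximation, run on one Markov trajectory with a fixed step-size sequence of order $t^{-\omega}$, $\omega\in(1/2,1)$. Under the usual stability condition and a richness condition on the features, an error of $x$ standard deviations after $n$ samples has probability
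$\exp(-(1+o(1))\min\{x^2/2,\;C_\star\log^{1/(1-\omega)}(x\sqrt n)\})$,
where $C_\star$ is given by an optimal control problem. For $\omega=3/4$, the Gaussian tail is thus correct up to a precise multiple of $\log^2 n$ standard deviations and wrong beyond it. Without the richness condition, we characterize the problems on which the large deviation speed is $\log^{1/(1-\omega)}n$. Discarding half of the run raises the speed only to $n^\omega\log n$. In contrast, a trimmed average of the same iterates, which needs no tuning, satisfies a Cram\'er-type relative error bound for all $x\le c\sqrt n$.
\end{abstract}

\section{Introduction}
Polyak--Ruppert averaging \cite{ruppert,pj} is the standard route from Q-learning \cite{watkins} to confidence intervals. For the entropy-regularized algorithm \cite{haarnoja} with linear features, Rubtsov, Singh, Moulines, Naumov and Samsonov \cite{source} proved that the normalized averaged error is within $\tilde O(n^{-1/4})$ of a Gaussian law in convex distance. This controls the absolute error of the approximation. It cannot resolve probabilities below $n^{-1/4}$, which are the relevant ones in high-confidence and simultaneous inference.

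The obstacle to going further is visible in \cite{source}. The bound on the $p$-th moment there needs an initial step of order $p^{-2}$, so the step sizes must be retuned to the horizon and to the confidence level. Its authors note that a restriction of this kind cannot be avoided for constant steps. The case of one decreasing sequence, chosen once and for all, leads to the question studied here:
\begin{quote}\itshape
How far into the tail is the averaged error Gaussian, what is its tail beyond that point, and can the same iterates be combined so that the Gaussian tail persists?
\end{quote}
\textbf{Our main contribution} is an answer to all three parts. Put $\beta=1/(1-\omega)$.
\begin{itemize}
\item The Gaussian tail is always correct up to order $\log^{\beta/2}n$ standard deviations. Under a richness condition, we locate the point of failure with its constant and find the logarithmic asymptotics of the tail on every polynomial scale (Theorem~\ref{thm:tail}). The constant does not depend on the temperature.
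\item An error of constant size has probability $\exp(-\Theta(\log^\beta n))$ if and only if some possible data sequences make the iterates grow like $\exp(ct^{1-\omega})$ (Theorem~\ref{thm:tail}). We also find the exact effect of a burn-in period, and show that deterministic reweighting cannot restore exponential concentration (Theorem~\ref{thm:burn}).
\item Leaving out the iterates whose norm is well above the median norm gives Gaussian tails down to probability $e^{-cn}$, with the usual asymptotic covariance (Theorem~\ref{thm:trim}). The recursion is unchanged, and no problem constant, horizon or confidence level has to be known.
\end{itemize}

\subsection{Related works}
The stability condition we use goes back to \cite{melo}, and mean-square bounds under it are in \cite{chen22}. Since \cite{source}, sharper absolute-error bounds have been obtained for Markovian stochastic approximation (SA) \cite{cai}, linear SA \cite{butyrin} and tabular Q-learning \cite{liu}. High-probability upper bounds for averaged linear SA and TD learning are given in \cite{dmns,orabona}.

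It is known that multiplicative noise makes the iterates heavy-tailed, and we do not claim this phenomenon. For constant steps it is Kesten's mechanism \cite{kesten,gsz,durmus21}. For polynomial steps, \cite{cmz} shows by example that Weibull-type bounds can fail, and \cite{amz} gives concentration bounds for SA with Markovian noise. The paper \cite{kz} transfers upper bounds from iterates to averages and discusses the limits of averaging under multiplicative noise. We are not aware of earlier results on the exact tail of the average as $n\to\infty$, on the point where its Gaussian tail ends, or on a Cram\'er-type bound up to order $\sqrt n$ in this setting.

Several of our tools are classical. Atypical data are treated as controls, as in the large deviation theory of SA \cite{dk}. The function $\Lambda$ below is a small-step analogue of the moment Lyapunov exponent \cite{arnold}. The competition between a Gaussian term and one rare event resembles the theory of heavy-tailed sums \cite{nagaev}, although our data take finitely many values. For independent samples, trimming is known to give sub-Gaussian estimators \cite{lm}.

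\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $x_+=\max(x,0)$, and $\tail(x)=\Pb(\mathcal N(0,1)>x)$. The relation $a\sim b$ means $a/b\to1$. Positive constants $c,C$ may change from line to line. They may depend on the problem, the initial point and the step-size sequence, but not on $n$, the moment order or the deviation level.

\section{Main results}
\subsection{Q-learning with function approximation}
Consider a Markov decision process with kernel $\mathrm P$, reward $r$ and discount $\gamma\in(0,1)$. A behavior policy $\pi_b$ generates the triples $z_t=(s_t,a_t,s_{t+1})$, which form a Markov chain with kernel $\bP$.

\begin{assum}\label{a1}
The state and action spaces are finite, there are $A$ actions, and $r(s,a)\in[0,1]$.
\end{assum}
\begin{assum}\label{a2}
The chain $(z_t)$ is stationary with law $\mu$, and is irreducible and aperiodic on $\mathcal Z=\{z:\mu(z)>0\}$.
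\end{assum}

For features $\phi(s,a)\in\R^d$ and a temperature $\lambda>0$, let $V_\theta(s)=\lambda\log\sum_a e^{\phi(s,a)^\top\theta/\lambda}$ and $\pi_\theta(a|s)\propto e^{\phi(s,a)^\top\theta/\lambda}$. From a deterministic $\theta_0$, the algorithm computes
\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,z_t),\qquad
F(\theta,z)=\phi(s,a)\big(r(s,a)+\gamma V_\theta(s')-\phi(s,a)^\top\theta\big).
\end{equation}
For a measure $\nu$ on $\mathcal Z$ we write $F(\theta,\nu)=\sum_z\nu(z)F(\theta,z)$, and likewise for other functions of $z$.

\begin{assum}\label{a3}
$\alpha_t=c_0(t+k_0)^{-\omega}$, where $\omega\in(1/2,1)$ and $c_0,k_0>0$ are arbitrary and fixed.
\end{assum}

Let $\Sigma^{\pi}_\phi=\E[\phi(s,a)\phi(s,a)^\top]$ for $s\sim\mu$ and $a\sim\pi(\cdot|s)$. Under the matrix inequality below, $F(\theta,\mu)=0$ has a unique solution $\theta^\star$. Put $\varepsilon(z)=F(\theta^\star,z)$ and $G=-\nabla F(\theta^\star,\mu)$. Let $\Sigma_\varepsilon$ be the long-run covariance of $\varepsilon(z_t)$, and set $\Sigma_\infty=G^{-1}\Sigma_\varepsilon G^{-\top}$.

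\begin{assum}\label{a4}
$\|\phi(s,a)\|\le1$, and for some $\kappa>0$ we have $\Sigma^{\pi_b}_\phi-\gamma^2\Sigma^{\pi_\theta}_\phi\succeq\kappa\,\mathrm{Id}$ for all $\theta$. The matrix $\Sigma_\infty$ is nonsingular.
\end{assum}

These are the conditions used in \cite{source}, without its restrictions on $c_0$ and $k_0$. They are in force throughout. We write
\[
\Delta_t=\theta_t-\theta^\star,\qquad D=\sup_t\|\Delta_t\|,\qquad \sigma_v^2=v^\top\Sigma_\infty v,\qquad\beta=1/(1-\omega).
\]
Call the problem \emph{explosive} if, for some $c>0$ and all large $t$, the event $\max_{j\le t}\|\Delta_j\|\ge\exp(ct^{1-\omega})$ has positive probability.

\begin{remark}\label{rem:ex}
Take one state, two equally likely actions with scalar features $1/4$ and $1$, $\gamma=1/2$ and $\theta_0=0$. The first action has $F>0$ for all $\theta$, and $F\ge\theta/16$ for $\theta\ge0$. Hence A\ref{a4} holds with $\kappa=9/32$, and repeating the first action shows that the problem is explosive. This is so for all rewards and all temperatures.
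\end{remark}

\subsection{Moment bounds for Q-learning}
Far from $\theta^\star$, the rewards and the temperature are negligible and $F$ is close to
\[
h(x,z)=\phi(s,a)\big(\gamma\max_{a'}\phi(s',a')^\top x-\phi(s,a)^\top x\big).
\]
Let $\cM$ be the polytope of probability measures on $\mathcal Z$ whose $s$- and $s'$-marginals coincide. These are the possible long-run frequencies of the data. The price of seeing the frequencies $\nu\in\cM$ is
\[
I(\nu)=\sum_{s,a,s'}\nu(s,a,s')\log\frac{\nu(s,a,s')}{\nu(s)\,\pi_b(a|s)\,\mathrm P(s'|s,a)} .
\]
This function is continuous on $\cM$ and vanishes only at $\mu$. A \emph{control} of duration $L$ is a step function $\nu:[0,L]\to\cM$. Its cost is $I[\nu]=\int_0^LI(\nu(\tau))d\tau$, and $x^\nu(\tau;x)$ denotes the solution of $\dot y=h(y,\nu(\tau))$, $y(0)=x$. For $q\ge0$ define
\begin{equation}\label{eq:Lambda}
\Lambda_L(q)=\sup_{\|x\|=1,\;\nu}\big\{q\log\|x^\nu(L;x)\|-I[\nu]\big\},\qquad
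\Lambda(q)=\lim_{L\to\infty}\frac{\Lambda_L(q)}L .
\end{equation}
By Lemma~\ref{lem:Lambda} the limit exists, is convex, and is negative for small $q>0$. Our constants are
\begin{equation}\label{eq:const}
q_\star=\sup\{q:\Lambda(q)<0\},\quad
K_\star=\int_0^\infty\Lambda(c_0\zeta^{-\omega})_+\,d\zeta<\infty,\quad
C_\star=(1-\omega)\Big(\frac{\omega}{K_\star}\Big)^{\omega\beta}\in(0,\infty].
\end{equation}
They do not depend on $r$, $\lambda$, $k_0$ or $\theta_0$. They are exact under the following richness condition, which says that atypical data can move the iterate in any direction.

\begin{assum}\label{a5}
$d\ge2$, and for some $c>0$ and all $\theta$ the set $\{F(\theta,\nu):\nu\in\cM\}$ contains the ball of radius $c(1+\|\theta\|)$ about the origin.
\end{assum}

This condition depends on the dynamics only through the set $\mathcal Z$ of possible transitions. It holds with high probability for random features on a process with many short cycles; see Appendix~\ref{app:rich}. We assume it only where stated.

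\begin{theorem}\label{thm:mom}
Assume A\ref{a1}--A\ref{a4}. Then
\[
\limsup_{p\to\infty}\frac{\log\E D^p}{p^{1/\omega}}\le K_\star,\qquad
\liminf_{y\to\infty}\frac{-\log\Pb(D>y)}{\log^\beta y}\ge C_\star .
\]
If A\ref{a5} also holds, then $q_\star,K_\star,C_\star\in(0,\infty)$, and the two ratios converge to $K_\star$ and $C_\star$.
\end{theorem}

\paragraph{Proof sketch.} Over $L/\alpha_t$ steps, a large iterate follows a control $\nu$ with probability about $\exp(-I[\nu]/\alpha_t)$. So the $p$-th moment is multiplied by at most about $\exp\Lambda(p\alpha_t)$ per step, and $\sum_t\Lambda(p\alpha_t)_+\sim K_\star p^{1/\omega}$. Under A\ref{a5}, nearly optimal controls can be joined at a negligible cost. The full proof is in Appendix~\ref{app:mom}.

\paragraph{Discussion.} On an explosive problem, for each large $t$ some $\|\Delta_j\|$ exceeds $\exp(ct^{1-\omega})$ with probability at least $e^{-Ct}$. The time-uniform subexponential tails mentioned after Theorem~1 of \cite{source} therefore cannot hold for any fixed step-size sequence on such a problem. That theorem itself is unaffected, because its step sizes depend on $p$.

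\subsection{Gaussian approximation for Q-learning}
\paragraph{Error decomposition.} For a burn-in $0\le m\le n/2$, let $\bar\Delta_{m,n}=(n-m)^{-1}\sum_{m<t\le n}\Delta_t$, and write $\bar\Delta_n=\bar\Delta_{0,n}$. The map $\psi(x)=\min\{1,(2-\|x\|)_+\}\,x$ is the identity on the unit ball, and $\|\psi\|\le1$. We split
\[
(n-m)\bar\Delta_{m,n}=T_{m,n}+B_{m,n},\qquad T_{m,n}=\sum_{m<t\le n}\psi(\Delta_t).
\]
The term $B_{m,n}$ collects the \emph{bursts}, that is, the excursions of $\Delta_t$ outside the unit ball. Put
\[
\mathcal R_n(x)=\frac{1+x}{n^{\omega-1/2}}+\frac{1+x^2}{n^{1-\omega}}+\frac{1+x^3}{\sqrt n}.
\]
The next two propositions are proved in Appendices~\ref{app:T} and~\ref{app:B}.

\begin{proposition}\label{prop:T}
Fix $C_0\ge1$. Let $Y=T_{m,n}$ or, more generally, let $Y$ satisfy $\Pb(\|Y-T_{m,n}\|>C_0(n^{1-\omega}+u))\le e^{-u}$ for $0\le u\le n/C_0$. Then for large $n$, all $v\ne0$ and $0\le x\le c\sqrt n$,
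\[
\Big|\log\frac{\Pb(v^\top Y>x\sigma_v\sqrt{n-m})}{\tail(x)}\Big|\le C\,\mathcal R_n(x).
\]
Moreover, $\Pb(\|T_{m,n}\|>x\sqrt n)\le Ce^{-cx^2}$ for all $x\ge0$.
\end{proposition}

We call $m=m_n\le n/2$ a \emph{long burn-in} if $m/\log^\beta n\to\infty$.

\begin{proposition}\label{prop:B}
Let $y=y_n$ satisfy $c\log n\le\log y\le C\log n$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] For each $\eta\in(0,1)$, $\Pb(\|B_{0,n}\|>y)\le\Pb(D>y^{1-\eta})+\exp(-cy^{\eta\omega})$. If the problem is explosive and $y\ge\sqrt n$, then $\Pb(\|B_{0,n}\|>y)\ge\Pb(D>y\log n)\exp(-o(\log^\beta n))$.
\item[(b)] For a long burn-in, $\Pb(B_{m,n}\ne0)\le e^{-c/\alpha_m}$. If also A\ref{a5} holds and $\liminf y\sqrt{\alpha_m/n}>0$, then $-\log\Pb(\|B_{m,n}\|>y)\sim q_\star\alpha_m^{-1}\log(y\alpha_m)$.
\end{enumerate}
\end{proposition}

\paragraph{The exact tail.} Let $|x|=\max_v|v^\top x|/\sigma_v$, where $v$ ranges over the nonzero feature vectors. This is a norm, and
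\[
Z_{m,n}=\sqrt{n-m}\;|\bar\Delta_{m,n}|
\]
is the largest error among the estimated Q-values, measured in standard deviations.

\begin{theorem}\label{thm:tail}
Assume A\ref{a1}--A\ref{a4}, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] For every $v\neq0$ and every $C'\in(0,C_\star)$,
\[
\frac{\Pb(\sqrt n\,v^\top\bar\Delta_n>x\sigma_v)}{\tail(x)}\to1
\quad\text{uniformly over }x\ge0\text{ with }\ \frac{x^2}2\le C'\log^\beta\sqrt n .
\]
\item[(b)] Fix $\epsilon>0$. For large $n$, $\Pb(\|\bar\Delta_n\|>\epsilon)\le\exp(-c\log^\beta n)$. A lower bound $\exp(-C\log^\beta n)$ holds for all large $n$ if and only if the problem is explosive.
\item[(c)] Assume also A\ref{a5}. If $x=x_n\to\infty$ and $\log x=O(\log n)$, then
\begin{equation}\label{eq:main}
-\log\Pb(Z_{0,n}>x)\sim\min\Big\{\frac{x^2}2,\;C_\star\log^\beta(x\sqrt n)\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:burn}
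Assume A\ref{a1}--A\ref{a5}, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] For a long burn-in, $x$ as in Theorem~\ref{thm:tail}(c), and $\bar x=\max(x,\alpha_m^{-1/2})$,
\begin{equation}\label{eq:burn}
-\log\Pb(Z_{m,n}>x)\sim\min\Big\{\frac{x^2}2,\;\frac{q_\star}{\alpha_m}\log(\bar x\sqrt n\,\alpha_m)\Big\}.
\end{equation}
\item[(b)] Let $\varpi_{n,1},\dots,\varpi_{n,n}\ge0$ be deterministic weights of sum one, with at least half of the mass on $t\ge\sqrt n$. Then $\Pb(\|\sum_t\varpi_{n,t}\Delta_t\|>1)\ge\exp(-Cn^\omega\log n)$ for large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:tail} and Theorem~\ref{thm:burn}(a)]
Theorem~\ref{thm:mom} and Proposition~\ref{prop:B}(a) give
\begin{equation}\label{eq:Bup}
\Pb(\|B_{0,n}\|>y)\le\exp(-C''\log^\beta y)\qquad\text{for each }C''<C_\star\text{ and large }n.
\end{equation}

For Theorem~\ref{thm:tail}(a), take $y=\sqrt n/\log^\beta n$ and $C''\in(C',C_\star)$. The right side of \eqref{eq:Bup} is then $o(\tail(x))$. Outside this event, $B_{0,n}$ shifts the level $x$ by $O(\log^{-\beta}n)=o(1/(1+x))$. Proposition~\ref{prop:T} finishes the argument.

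In part (b), the upper bound follows from \eqref{eq:Bup} and $\Pb(\|T_{0,n}\|>\epsilon n/2)\le Ce^{-cn}$. Every possible string of $t$ samples has probability at least $e^{-Ct}$. So an explosive problem has $\Pb(D>y)\ge\exp(-C\log^\beta y)$, and the lower bound follows from Proposition~\ref{prop:B}(a) with $y=n^2$, since $\|T_{0,n}\|\le n$.

Conversely, the lower bound and Proposition~\ref{prop:B}(a) imply $\Pb(D>\sqrt n)\ge\exp(-C\log^\beta n)$. By Lemma~\ref{lem:energy}(b), exceeding $\sqrt n$ after time $C_1\log^\beta n$ has a smaller probability if $C_1$ is large. The level $\sqrt n$ can therefore be exceeded before that time. As this holds for all large $n$, the problem is explosive.

We prove \eqref{eq:main} and \eqref{eq:burn} together. Let $b$ be the second entry of the minimum, and put $T=|T_{m,n}|/\sqrt{n-m}$ and $B=|B_{m,n}|/\sqrt{n-m}$. Fix $\eta\in(0,1/6)$. By Proposition~\ref{prop:T}, $-\log\Pb(T>x')\sim x'^2/2$ whenever $1\ll x'\ll\sqrt n$. For a long burn-in with $x^2\le c/\alpha_m$, we have $\Pb(B\ne0)\le e^{-x^2}$ and $x^2=o(b)$, which settles this case.

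In the remaining cases, Proposition~\ref{prop:B} and Theorem~\ref{thm:mom} give
\[
-\log\Pb(B>\eta x)\sim-\log\Pb(B>2x\log n)\sim b .
\]
Here we used that A\ref{a5} implies explosiveness (Lemma~\ref{lem:steer}). Since $b=o(n)$, the inequality
\[
\Pb(Z_{m,n}>x)\le\Pb(T>(1-\eta)x)+\Pb(B>\eta x)
\]
gives the upper bound on the probability. For the lower bound, use
\[
\Pb(Z_{m,n}>x)\ge
\begin{cases}
\Pb(T>(1+\eta)x)-\Pb(B>\eta x)&\text{if }x^2/2\le(1-3\eta)b,\\
\Pb(B>2x\log n)-\Pb(T>x\log n)&\text{otherwise.}
\end{cases}
\]
In both lines the subtracted term is negligible. Let $\eta\to0$.
\end{proof}

Theorem~\ref{thm:burn}(b) is proved at the end of Appendix~\ref{app:B}.

\paragraph{Discussion.} Under A\ref{a5}, the Gaussian tail ends at $x=\sqrt{2C_\star}\,(\frac12\log n)^{\beta/2}$. For the exponent $\omega=3/4$ recommended in \cite{source}, this is a multiple of $\log^2n$. Beyond it the tail is almost flat: passing from this level to an error of constant size multiplies the log-probability by only $16$. The cause is a burst during the first $O(\log^\beta n)$ steps. The iterates forget it quickly, but the average does not. With $m=\lfloor n/2\rfloor$, an error of constant size has log-probability asymptotic to $-q_\star(1-\omega)c_0^{-1}(n/2)^\omega\log n$.

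Bursts are too rare to affect absolute errors. Taking $y=n^{1-\omega}$ in \eqref{eq:Bup}, Proposition~\ref{prop:T} shows that $\sqrt n\,v^\top\bar\Delta_n/\sigma_v$ is within $C(n^{1/2-\omega}+n^{\omega-1})$ of $\mathcal N(0,1)$ in Kolmogorov distance. For half-spaces, the rate $n^{-1/4}$ of \cite{source} thus needs neither logarithms nor a horizon-dependent $k_0$.

\subsection{Trimmed averaging}
Let $i_n\ge0$ be the least integer such that more than half of $\theta_1,\dots,\theta_n$ have norm at most $2^{i_n}$. Define
\[
\hat\theta_n=\text{the mean of those }\theta_t,\ 1\le t\le n,\ \text{with }\|\theta_t\|\le2^{i_n+1}.
\]
To compute it online, one stores a sum and a count for each dyadic shell that the iterates have visited. The number of such shells is $O(1+\log(1+D))$.

\begin{theorem}\label{thm:trim}
Assume A\ref{a1}--A\ref{a4}. For large $n$, all $v\ne0$ and all $0\le x\le c\sqrt n$,
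\[
\Big|\log\frac{\Pb(\sqrt n\,v^\top(\hat\theta_n-\theta^\star)>x\sigma_v)}{\tail(x)}\Big|
\le C\Big(\frac{1+x}{n^{\omega-1/2}}+\frac{1+x^2}{n^{1-\omega}}+\frac{1+x^3}{\sqrt n}\Big).
\]
\end{theorem}
\begin{proof}
Call $t\le n$ good if $\|\Delta_t\|\le1/2$, and let $n_b$ count the other times. By Lemma~\ref{lem:energy}(a), $n_b\le C(n^{1-\omega}+u)$ with probability at least $1-e^{-u}$. For $u\le cn$ and large $n$, this is less than $n/2$.

On this event some good iterate has norm at most $2^{i_n}$. So every good iterate has norm at most $2^{i_n}+1$ and is kept. By minimality, $2^{i_n}\le2\|\theta^\star\|+1$, so the kept iterates and $\hat\theta_n$ are bounded by a constant. Hence $\|n(\hat\theta_n-\theta^\star)-T_{0,n}\|\le Cn_b$, and Proposition~\ref{prop:T} applies.
\end{proof}

\paragraph{Discussion.} The exponent $x^2/2$ is now correct for all $1\ll x\ll\sqrt n$, and an error of constant size has probability at most $e^{-cn}$. For $\omega=2/3$, the ratio to the Gaussian tail tends to one for all $x=o(n^{1/6})$. This is the classical range for the mean of bounded independent variables.

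\section{Conclusion}
The tail of averaged Q-learning is the larger of a Gaussian term and the probability of a single burst. We computed both, and showed that trimming removes the second. Some questions remain open. We have not tracked the dependence of the constants on $d$ and $\kappa$. The exact constants are proved only under A\ref{a5}. For problems that are not explosive, the exact large deviation speed of the plain average is not determined.

\appendix
\section{Notations and standard facts}\label{app:not}
Let $\cF_t=\sigma(z_0,\dots,z_{t-1})$, so that $\Delta_t$ is $\cF_t$-measurable. Put $f(x,z)=F(\theta^\star+x,z)$ and
\[
U_t=\log(1+\|\Delta_t\|^2),\qquad w_t=\frac{\|\Delta_t\|^2}{1+\|\Delta_t\|^2},\qquad\psi_t=\psi(\Delta_t).
\]
For a function $a$ on $\mathcal Z$, the Poisson transform $\hat a=\sum_{k\ge0}(\bP^ka-\mu(a))$ satisfies $\hat a-\bP\hat a=a-\mu(a)$ and $\|\hat a\|_\infty\le C\|a\|_\infty$.

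The maps $f(\cdot,z)$ and $h(\cdot,z)$ are $2$-Lipschitz, $h$ is positively homogeneous, and $f-h$ is bounded. By Taylor's formula,
\begin{equation}\label{eq:taylor}
f(x,z)=\varepsilon(z)-Gx+E(z)x+O(\|x\|^2),
\end{equation}
where the vector $\varepsilon$ and the matrix $E$ have $\mu$-mean zero. Let $z\sim\mu$ and $a'\sim\pi_\theta(\cdot|s')$, and write $\phi=\phi(s,a)$, $\phi'=\phi(s',a')$. Then
\[
x^\top\nabla F(\theta,\mu)x=\E[\gamma(\phi^\top x)(\phi'^\top x)-(\phi^\top x)^2]\le\tfrac12x^\top(\gamma^2\Sigma^{\pi_\theta}_\phi-\Sigma_\phi^{\pi_b})x .
\]
So A\ref{a4} gives
\begin{equation}\label{eq:mono}
\langle x-y,f(x,\mu)-f(y,\mu)\rangle\le-\tfrac\kappa2\|x-y\|^2,
\end{equation}
and by rescaling the same holds for $h$. Fix $t_0\ge1$ such that, for $t\ge t_0$, we have $\|\mathrm{Id}-\alpha_tG\|\le1-\kappa\alpha_t/4$ and $\|\Delta_{t+1}-\Delta_t\|\le(1+\|\Delta_t\|)/10$. On every trajectory, for $t\geq1$,
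\begin{equation}\label{eq:sure}
1+\|\Delta_{t+1}\|\le(1+C\alpha_t)(1+\|\Delta_t\|),\qquad U_t\le Ct^{1-\omega},\qquad U_t\le w_t(1+U_t).
\end{equation}

We also need the usual mean-square bound (compare \cite{chen22}): for large $t$ and all $j\ge t$,
\begin{equation}\label{eq:ms}
\E[\|\Delta_j\|^2\mid\cF_t]\le Ce^{-c(\alpha_t+\dots+\alpha_{j-1})}\|\Delta_t\|^2+C\alpha_j .
\end{equation}
To see this, let $W_j=\|\Delta_j\|^2+2\alpha_j\langle\Delta_j,\bP\hat f(\Delta_j,\cdot)(z_{j-1})\rangle$. It differs from $\|\Delta_j\|^2$ by at most $C\alpha_j(1+\|\Delta_j\|^2)$. The Poisson equation and \eqref{eq:mono} give $\E[W_{j+1}|\cF_j]\le W_j-\kappa\alpha_j\|\Delta_j\|^2+C\alpha_j^2(1+\|\Delta_j\|^2)$, and iterating yields \eqref{eq:ms}.

Three classical results are used without proof.
\begin{enumerate}
\item[(F1)] \cite[Section~3.1]{dz}. From every initial state, the empirical measure of $z_1,\dots,z_k$ satisfies the large deviation principle at speed $k$, with rate $I$ on $\cM$ and $+\infty$ elsewhere.
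\item[(F2)] \cite[Lemma~2.3 and Chapter~4]{ss}. Let $S=\sum_{j<n}a_j(z_j)$, with deterministic, uniformly bounded, $\mu$-centered $a_j$ and $\operatorname{Var}S\ge cn$. Then $|\log(\Pb(S>x\sqrt{\operatorname{Var}S})/\tail(x))|\le C(1+|x|^3)/\sqrt n$ for large $n$ and $-1\le x\le c\sqrt n$.
\item[(F3)] Kasahara's theorem \cite[Theorem~4.12.7]{bgt}. If $X\ge0$ and $\log\E e^{pX}\sim Kp^{1/\omega}$ as $p\to\infty$, with $K>0$, then $-\log\Pb(X>y)\sim\sup_{p>0}(py-Kp^{1/\omega})=(1-\omega)(\omega/K)^{\omega\beta}y^\beta$.
\end{enumerate}

\section{Time spent away from the solution}
Although the iterates are heavy-tailed, the time they spend away from $\theta^\star$ has an exponential tail. In this appendix $u\ge0$ and $N=n^{1-\omega}+u$.

\begin{lemma}\label{lem:noise}
Let $a_j$ be $\cF_j$-measurable, $\mu$-centered real functions on $\mathcal Z$ with $\|a_j\|_\infty^2\le Cw_j$ and $\|a_{j+1}-a_j\|_\infty\le C\alpha_j$. Fix $\eta>0$. With probability at least $1-e^{-u}$,
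\[
\Big|\sum_{j=k}^ta_j(z_j)\Big|\le\eta\sum_{j=k}^tw_j+C_\eta N\qquad\text{for all }t_0\le k\le t\le n .
\]
\end{lemma}
\begin{proof}
Write $a_j(z_j)=X_j+\{\bP\hat a_j(z_{j-1})-\bP\hat a_j(z_j)\}$, where $X_j=\hat a_j(z_j)-\bP\hat a_j(z_{j-1})$. By summation by parts, the braces add up to $O(1+\sum_{j\le n}\alpha_j)=O(N)$. The $X_j$ are martingale differences with $|X_j|\le C\sqrt{w_j}$. By Hoeffding's lemma,
\[
\E\exp\Big(\vartheta\sum_{j=k}^tX_j-C_1\vartheta^2\sum_{j=k}^tw_j\Big)\le1\qquad(\vartheta\in\R).
\]
Apply Markov's inequality with $\vartheta=\pm\eta/C_1$, and take a union bound over at most $n^2$ pairs $(k,t)$. The resulting term $\log(2n^2)$ is $O(N)$.
\end{proof}

\begin{lemma}\label{lem:energy}
(a) With probability at least $1-e^{-u}$, we have $\sum_{t\le n}w_t\le CN$ and $\max_{n/2\le t\le n}U_t\le C\alpha_nN$.

(b) For large $k$ and all $y\ge1$, $\Pb(\sup_{t\ge k}\|\Delta_t\|>y)\le\exp(-ck^\omega\log(1+y))$.
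\end{lemma}
\begin{proof}
Let $a(x,z)=2x^\top f(x,z)/(1+\|x\|^2)$ and $d_j=(U_{j+1}-U_j)/\alpha_j$. The Hessian of $\log(1+\|x\|^2)$ is $O((1+\|x\|)^{-2})$, so $d_j\le a(\Delta_j,z_j)+C\alpha_j$ for $j\ge t_0$. By \eqref{eq:mono}, $a(\Delta_j,\mu)\le-\kappa w_j$. Moreover $|a(\Delta_j,z)|\le C\sqrt{w_j}$ and $\|\nabla_xa\|\le C/(1+\|x\|)$. Lemma~\ref{lem:noise} therefore applies to $a(\Delta_j,\cdot)-a(\Delta_j,\mu)$. With probability at least $1-e^{-u}$,
\begin{equation}\label{eq:window}
\sum_{j=k}^td_j\le-\frac\kappa2\sum_{j=k}^tw_j+CN\qquad(t_0\le k\le t\le n).
\end{equation}
The rest of (a) is deterministic. Since $\alpha_j$ decreases, Abel's inequality gives
\begin{equation}\label{eq:abel}
U_{t+1}-U_k=\sum_{j=k}^t\alpha_jd_j\le C\alpha_kN .
\end{equation}
Take $k=\max(t_0,\lceil N\rceil)$, and use \eqref{eq:sure} up to time $k$. This shows that $U_t\le CN^{1-\omega}$ for all $t\le n$.

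Next, sum by parts in \eqref{eq:window} with $k=t_0$ and $t=n$. As $\alpha_j^{-1}-\alpha_{j-1}^{-1}\le Cj^{\omega-1}$, we get
\[
\frac\kappa2\sum_{j=t_0}^nw_j\le CN+C\sum_{j=t_0}^nj^{\omega-1}U_j .
\]
Let $R$ be a large constant. By \eqref{eq:sure}, the terms with $j\le RN$ contribute at most $CRN$. For $j>RN$ we have $j^{\omega-1}U_j\le j^{\omega-1}w_j(1+CN^{1-\omega})\le CR^{\omega-1}w_j$, so these terms are absorbed by the left side. This proves the first bound.

The second bound follows from \eqref{eq:sure} if $N\ge cn$ or $n$ is bounded. Otherwise the first bound provides $k\in[n/4,n/2]$ with $w_k\le CN/n\le1/2$. Then $U_k\le2w_k\le C\alpha_nN$, and \eqref{eq:abel} applies.

For (b), use the second bound with $n=2k,4k,8k,\dots$ and $u=cn^\omega\log(1+y^2)$. Since $\alpha_nn^{1-\omega}\to0$, we have $C\alpha_nN\le\log(1+y^2)$ for small $c$ and large $k$. Sum the failure probabilities.
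\end{proof}

\section{Proof of Theorem~\ref{thm:mom}}\label{app:mom}
\begin{lemma}\label{lem:Lambda}
The limit in \eqref{eq:Lambda} exists and equals $\inf_L\Lambda_L(q)/L$. The function $\Lambda$ is convex and $2$-Lipschitz, $\Lambda(0)=0$, and $\Lambda(q)<0$ for small $q>0$. Under A\ref{a5}, $q_\star<\infty$ and $\Lambda>0$ on $(q_\star,\infty)$.
\end{lemma}
\begin{proof}
By homogeneity, $\Lambda_L(q)$ is subadditive in $L$. It is a supremum of affine functions of $q$ with slopes in $[-2L,2L]$, and $\Lambda_L(0)=0$. If $\|\nu-\mu\|_1\le\kappa/8$, then \eqref{eq:mono} gives $\frac d{d\tau}\log\|x^\nu\|\le-\kappa/4$. For all other $\nu$ we have $I(\nu)\ge c$. Thus $\Lambda(q)\le\max(-q\kappa/4,2q-c)$.

Under A\ref{a5}, rescaling and compactness give a unit vector $x$ and $\nu\in\cM$ with $h(x,\nu)=cx$. Hence $\Lambda(q)\ge cq-I(\nu)$, and convexity finishes the proof.
\end{proof}

The \emph{block} of duration $L$ at time $t$ runs from $t$ to $t^+=t+\lfloor L/\alpha_t\rfloor$. We say that it \emph{follows} a control $\nu$ with accuracy $\epsilon$ if
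\[
\|\Delta_{t+\lfloor\tau/\alpha_t\rfloor}-x^\nu(\tau;\Delta_t)\|\le\epsilon\|\Delta_t\|+C_L\qquad(0\le\tau\le L),
\]
where $C_L$ is a sufficiently large constant depending on $L$.

\begin{lemma}\label{lem:follow}
Fix $L$ and $\epsilon>0$. The following hold for large $t$, conditionally on $\cF_t$.
\begin{enumerate}
\item[(a)] A given control $\nu$ is followed with probability at least $\exp(-(I[\nu]+\epsilon)/\alpha_t)$.
\item[(b)] There is a finite set of controls, independent of $t$, and a random element $\nu_t$ of it, determined by the samples in the block, such that the block always follows $\nu_t$ and $\Pb(\nu_t=\nu\mid\cF_t)\le\exp(-(I[\nu]-\epsilon)/\alpha_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Within the block, $\alpha_j/\alpha_t\to1$ uniformly. Cut $[0,L]$ into finitely many pieces of length at most $\ell$. Over a piece of length $\ell'$ with initial value $\Delta$ and empirical measure $\tilde\nu$, the iterate moves by
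\[
\ell'h(\Delta,\tilde\nu)+O(\ell'^2+o(1))\|\Delta\|+O(\ell').
\]
Suppose that a control is constant on each piece and within $\ell$ of its empirical measure. If $\ell$ is small, Gronwall's inequality shows that the block follows this control. Part (a) is now the lower bound of (F1), applied to each piece with the Markov property.

For (b), cover $\cM$ by finitely many open balls of radius at most $\ell$, centered in $\cM$, such that on each closed ball $I$ is at least its value at the center minus $\epsilon/(2L)$. The two marginals of an empirical measure of $k$ consecutive samples differ by $O(1/k)$. So for large $t$ it always lies in one of the balls. On each piece, let $\nu_t$ be the center of the first such ball, and apply the upper bound of (F1).
\end{proof}

\paragraph{Upper bounds.} Let $L\ge1$, take $\epsilon=e^{-2L}/2$ in Lemma~\ref{lem:follow}(b), and set $\xi_t=2\max_{\|x\|=1}\|x^{\nu_t}(L;x)\|\ge2e^{-2L}$. There is a constant $R_L\ge1$ such that, for large $t$ and all $q\ge0$,
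\begin{equation}\label{eq:mult}
\|\Delta_{t^+}\|\le\xi_t\max(\|\Delta_t\|,R_L),\qquad
\E[\xi_t^{\,q/\alpha_t}\mid\cF_t]\le\exp\frac{\Lambda_L(q)+q+1}{\alpha_t}.
\end{equation}
Let $k=\lceil C_1p^{1/\omega}\rceil$. If $C_1$ is large, Lemma~\ref{lem:energy}(b) gives $\E\sup_{t\ge k}\|\Delta_t\|^p\le2$. Cover the times from a fixed large time up to $k$ by consecutive blocks. By \eqref{eq:sure} and \eqref{eq:mult}, $\max_{t\le k}\|\Delta_t\|\le C_L\prod\max(1,\xi_t)$, where the product is over the starting times of the blocks.

Apply \eqref{eq:mult} with $q=p\alpha_t$ to each factor in turn. A block has about $L/\alpha_t$ steps, so the substitution $t=p^{1/\omega}\zeta$ turns the exponent into a Riemann sum:
\[
\limsup_{p\to\infty}\frac{\log\E D^p}{p^{1/\omega}}\le\int_0^{C_1}\frac{\Lambda_L(c_0\zeta^{-\omega})_++c_0\zeta^{-\omega}+2}{L}\,d\zeta .
\]
The integrand is at most $3c_0\zeta^{-\omega}+2$, which is integrable. Letting $L\to\infty$ gives the bound $K_\star$. Markov's inequality with the optimal $p$ then gives the upper bound on $\Pb(D>y)$.

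\begin{lemma}\label{lem:steer}
Assume A\ref{a5}. There is $c_1>0$ such that the following holds for every $\epsilon>0$ and all large $t$. If a curve satisfies $y(0)=\Delta_t$ and $\|\dot y\|\le c_1(1+\|y\|)$, then some possible continuation of the data keeps $\|\Delta_j-y_j\|\le\epsilon(1+\|y_j\|)$ for all $j\ge t$, where $y_j=y(\alpha_t+\dots+\alpha_{j-1})$. Its first $k$ steps have conditional probability at least $e^{-Ck}$, with $C$ independent of $\epsilon$. In particular, the problem is explosive.
\end{lemma}
\begin{proof}
Proceed in pieces over which the step sizes add up to $\ell+o(1)$, with $\ell$ small. Suppose that at the start of a piece the error is at most $c_1\ell(1+\|y(\tau)\|)$. Then $(y(\tau+\ell)-\Delta)/\ell$ has norm at most $3c_1(1+\|\Delta\|)$. For small $c_1$, A\ref{a5} writes this vector as $f(\Delta,\nu)$ with $\nu\in\cM$.

By (F1) and compactness of $\cM$, some possible string of the required length has empirical measure $\nu+o(1)$, uniformly in $\nu$ and the current state. After this string the relative error is $O(\ell^2)+o(1)\le c_1\ell$, and during it the relative error is $O(\ell)$. This closes the induction. Each possible transition has probability at least $e^{-C}$. For the last claim, let $y$ grow exponentially along a ray.
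\end{proof}

\paragraph{Lower bounds.} Assume A\ref{a5}. Given $q$ and $L$, choose a unit vector $x$ and a control $\nu$ whose gain $g=\log\|x^\nu(L;x)\|$ satisfies
\begin{equation}\label{eq:boost}
qg-I[\nu]\ge L\Lambda(q)-1 .
\end{equation}
A \emph{boost} at time $t$ has two stages. First rotate $\Delta_t$ to the direction $x$ at constant norm, using Lemma~\ref{lem:steer} for a duration $\pi/c_1$; this is possible because $d\ge2$. Then follow $\nu$, using Lemma~\ref{lem:follow}(a). Take both accuracies much smaller than $e^{-4L}$.

Suppose that $t$ and $\|\Delta_t\|$ exceed constants depending on $q$ and $L$. Then a boost takes $(L+\pi/c_1+o(1))/\alpha_t$ steps and raises $\log\|\Delta\|$ by at least $g-1$. Its conditional probability is at least $\exp(-(I[\nu]+C)/\alpha_t)$, where $C$ does not depend on $q$ or $L$.

Fix $q_\star<q_1<q_2$ and a grid of mesh $1/L$ in $[q_1,q_2]$. For large $L$, \eqref{eq:boost} gives $g\ge2$ at all grid points, so boosts increase the norm. At the first time with $p\alpha_t\le q_2$, raise the norm to the required constant if necessary. By Lemma~\ref{lem:steer} this takes $O(p)$ steps and has probability $e^{-O(p)}$. Then perform boosts as long as $p\alpha_t\ge q_1$, each for the grid point nearest to $p\alpha_t$. Since $|g|\le2L$, each boost contributes at least
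\[
p(g-1)-\frac{I[\nu]+C}{\alpha_t}\ge\frac{L\Lambda(p\alpha_t)-C-q_2}{\alpha_t}
\]
to a lower bound on $\log\E D^p$. Hence
\[
\liminf_{p\to\infty}\frac{\log\E D^p}{p^{1/\omega}}\ge\int_{\{q_1\le c_0\zeta^{-\omega}\le q_2\}}\frac{L\Lambda(c_0\zeta^{-\omega})-C-q_2}{L+\pi/c_1}\,d\zeta .
\]
Let $L\to\infty$, and then $q_1\downarrow q_\star$ and $q_2\to\infty$. The limit is $K_\star>0$. Applying (F3) to $X=(\log D)_+$ completes the proof of Theorem~\ref{thm:mom}.\qed

\medskip
The same tools give the price of a late burst.
\begin{lemma}\label{lem:late}
Assume A\ref{a5}. Let $m,y\to\infty$ with $\log y=o(m^{1-\omega})$. Then the events $\{\sup_{t\ge m}\|\Delta_t\|>y\}$ and $\{\|\Delta_m\|\le1,\ \max_{m<t\le3m/2}\|\Delta_t\|>y\}$ both have probability $\exp(-(q_\star+o(1))\alpha_m^{-1}\log y)$.
\end{lemma}
\begin{proof}
We bound the first event from above. Fix $q\in(0,q_\star)$, $\eta\in(0,1)$, and $L$ with $\Lambda_L(q)+q+1\le0$. By Lemma~\ref{lem:energy}(a), $\Delta$ visits the unit ball during $[(1-\eta)m,m]$, except with the negligible probability $e^{-c\eta m}$. If it does and later exceeds $y$, let $k\ge(1-\eta)m$ be the last time before the exceedance with $\|\Delta_k\|\le R_L$. By \eqref{eq:mult}, some partial product of the factors $\xi_t$ over consecutive blocks starting at $k$ exceeds $y/C_L$.

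For each fixed $k$, these products raised to the power $q/\alpha_k$ form a supermartingale. This follows from \eqref{eq:mult} and Jensen's inequality, because $q/\alpha_k\le q/\alpha_t$ for $t\ge k$. The maximal inequality bounds the probability by $(C_L/y)^{q/\alpha_k}$. Sum over $k\ge(1-\eta)m$, and let $q\uparrow q_\star$ and $\eta\downarrow0$.

We bound the second event from below. Fix $q>q_\star$. For large $L$, \eqref{eq:boost} gives $g\ge2$ and $I[\nu]+C\le q(g-1)$. With probability at least $1/2$ we have $\|\Delta_m\|\le1$. From there, raise the norm to a large constant and perform $\lceil\log y/(g-1)\rceil$ boosts. This takes $O(\alpha_m^{-1}\log y)=o(m)$ steps and has probability at least $\exp(-(q+o(1))\alpha_m^{-1}\log y)$.
\end{proof}

\section{Bounds for the truncated sum}\label{app:T}
\begin{proof}[Proof of Proposition~\ref{prop:T}]
For $t\ge t_0$ we have $\|\psi_{t+1}-\psi_t\|\le C\alpha_t$, because $\psi$ is Lipschitz and both values vanish when $\|\Delta_t\|\ge3$. We claim that, on every trajectory,
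\begin{equation}\label{eq:trunc}
\psi_{t+1}=(\mathrm{Id}-\alpha_tG)\psi_t+\alpha_t\big(\varepsilon(z_t)+E(z_t)\psi_t+\varrho_t\big),\qquad\|\varrho_t\|\le Cw_t .
\end{equation}
If $\|\Delta_t\|\le1/2$, then $\psi$ is the identity at times $t$ and $t+1$, and this is \eqref{eq:taylor}. Otherwise $w_t\ge1/5$, while the vector $\varrho_t$ defined by \eqref{eq:trunc} is bounded.

We unroll \eqref{eq:trunc} with the usual weights \cite{pj,source}. Let $\Gamma_{j:t}=\prod_{i=j}^t(\mathrm{Id}-\alpha_iG)$ and $\rQ_j=\alpha_j\sum_{t=j}^{n-1}\Gamma_{j+1:t}$. Then
\[
T_{0,n}=O(1)+\sum_{j=t_0}^{n-1}\rQ_j\big(\varepsilon(z_j)+E(z_j)\psi_j+\varrho_j\big).
\]
The weights satisfy
\[
\rQ_j-G^{-1}=\sum_{t=j}^{n-1}(\alpha_j-\alpha_{t+1})\Gamma_{j+1:t}-G^{-1}\Gamma_{j+1:n},\qquad
\rQ_j=\alpha_j\mathrm{Id}+\frac{\alpha_j}{\alpha_{j+1}}(\mathrm{Id}-\alpha_{j+1}G)\rQ_{j+1}.
\]
Since $\|\Gamma_{j:t}\|\le\exp(-\frac\kappa4\sum_{i=j}^t\alpha_i)$, the sum in the first identity is $O(j^{\omega-1})$, and $\sum_j\|\Gamma_{j+1:n}\|\le Cn^\omega$. Therefore
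\[
\|\rQ_j\|\le C,\qquad\sum_j\|\rQ_j-G^{-1}\|\le Cn^\omega,\qquad\|\rQ_{j+1}-\rQ_j\|\le C\alpha_j .
\]
Apply Lemma~\ref{lem:noise} to the coordinates of $\rQ_jE(\cdot)\psi_j$, and Lemma~\ref{lem:energy}(a) to $\sum w_j$. With probability at least $1-e^{-u}$, we obtain $\|T_{0,n}-\sum_j\rQ_j\varepsilon(z_j)\|\le C(n^{1-\omega}+u)$.

Let $\|v\|=1$, and subtract the same expansion for $T_{0,m}$. For $u\le n/C_0$, this gives
\[
|v^\top Y-S|\le C(n^{1-\omega}+u)\qquad\text{with probability at least }1-3e^{-u}.
\]
Here $S=\sum_jv^\top\rQ_j'\varepsilon(z_j)$, where the $\rQ'_j$ are bounded deterministic matrices with $\sum_j\|\rQ_j'-G^{-1}\mathbf 1\{m\le j<n\}\|\le Cn^\omega$. The covariances of $\varepsilon(z_j)$ decay geometrically, so $\operatorname{Var}S=(n-m)\sigma_v^2+O(n^\omega)$.

Take $u=x^2+n^{1-\omega}$. Up to $3e^{-u}$, the probability in the proposition lies between two values of $\Pb(S>x'\sqrt{\operatorname{Var}S})$ with
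\[
|x'-x|\le C\big(xn^{\omega-1}+n^{1/2-\omega}+x^2n^{-1/2}\big).
\]
By (F2) and $|(\log\tail)'(x)|\le1+|x|$, both values equal $\tail(x)\exp O(\mathcal R_n(x))$. For $x\le c\sqrt n$ with $c$ small, they are at least $ce^{-x^2}$. So the term $3e^{-u}$ adds a relative error of only $O(\exp(-n^{1-\omega}))$.

The last assertion follows for $x\le c\sqrt n$ by taking coordinate directions. It extends to $x\le\sqrt n$ by monotonicity, and beyond that because $\|T_{m,n}\|\le n$.
\end{proof}

\section{Bounds for the burst term}\label{app:B}
A large iterate does not by itself imply a large average, since a burst could oscillate and sum to almost zero. We first show that such a cancellation cannot hold for all controls at once. This step does not use A\ref{a5}.

Let $x^\mu$ be the solution under the constant control $\mu$, and put $\Psi(x)=\int_0^\infty x^\mu(\tau;x)d\tau$. By \eqref{eq:mono}, $\Psi$ is Lipschitz. For a control of duration $L$, define
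\[
J(x,\nu)=\int_0^Lx^\nu(\tau;x)\,d\tau+\Psi(x^\nu(L;x))-\Psi(x).
\]
This is the change that $\nu$ makes to the integral of the whole path. It is additive under concatenation of controls, and $J(x,\mu)=0$. Hence the closed cone $\cC=\{x:J(x,\nu)=0\text{ for all controls }\nu\}$ is invariant under every control.

\begin{lemma}\label{lem:rigid}
If $x\in\cC$, then $h(x,\nu)=h(x,\mu)$ for all $\nu\in\cM$.
\end{lemma}
\begin{proof}
Let $\mathcal G(x)$ be the set of pairs $(s,a)$ such that $a$ maximizes $\phi(s,\cdot)^\top x$. We have $\mathcal G(y)\subset\mathcal G(x)$ for $y$ near $x$. Minimizing $|\mathcal G|$ over a relatively open subset of $\cC$ therefore gives a point near which $\mathcal G$ is constant on $\cC$. Such points are dense in $\cC$, so by continuity we may assume that $x$ is one of them.

Each deterministic policy is greedy on a closed cone, and those cones that have interior points cover $\R^d$. Choose one of them that contains $x$. On this cone $h(y,\nu)=\bM(\nu)y$, with a matrix $\bM(\nu)$ linear in $\nu$. By \eqref{eq:mono}, $\bM=\bM(\mu)$ satisfies $\|e^{\tau\bM}\|\le e^{-\kappa\tau/2}$ for $\tau\ge0$. The chosen policy is greedy at all points of $\cC$ near $x$. So for a small duration $L$, every controlled path from $x$ solves $\dot y=\bM(\nu(\tau))y$.

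Fix $\nu\in\cM$ and put $\chi(\tau)=(\bM(\nu)-\bM)e^{\tau\bM}x$. Let $\rho$ be a real step function on $[0,L]$. Since $\mu$ has full support on $\mathcal Z$, the function $\mu+\epsilon\rho(\tau)(\nu-\mu)$ is a control for small $\epsilon$. Its path is $e^{\tau\bM}x+\epsilon\delta(\tau)+O(\epsilon^2)$, where $\dot\delta=\bM\delta+\rho\chi$ and $\delta(0)=0$.

Suppose that $\int_0^L\rho\,e^{-\tau\bM}\chi\,d\tau=0$. Then $\delta(L)=0$. As $\Psi$ is Lipschitz, $0=J=\epsilon\int_0^L\delta+O(\epsilon^2)$, and so $\int_0^L\rho\chi=-\bM\int_0^L\delta=0$. Thus the linear map $\rho\mapsto\int\rho\chi$ vanishes on the kernel of $\rho\mapsto\int\rho\,e^{-\tau\bM}\chi$. It follows that, for some matrix $\mathbf N$,
\[
\chi(\tau)=\mathbf Ne^{-\tau\bM}\chi(\tau)\qquad(0\le\tau\le L).
\]
Both sides are analytic, so this holds for all real $\tau$. For very negative $\tau$ we have $\|\mathbf Ne^{-\tau\bM}\|<1$, which forces $\chi(\tau)=0$. By analyticity $\chi(0)=0$, which is the claim.
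\end{proof}

\begin{lemma}\label{lem:visible}
Let $n,y$ be large and $0\le m<k\le3n/4$. Then
\[
\Pb\big(\|B_{m,n}\|\ge cy/\alpha_m-Cn^{1-\omega}\big)\ge e^{-Ck^\omega}\;\Pb\Big(\|\Delta_m\|\le\sqrt y,\ \max_{m<t\le k}\|\Delta_t\|>y\Big).
\]
\end{lemma}
\begin{proof}
Let $\cL$ be the closure of the set of unit vectors $x$ with $\|x^\nu(1;x)\|\ge e^{-\kappa/4}$ for some control. By Lemma~\ref{lem:rigid}, every control contracts the points of $\cC$ by $e^{-\kappa/2}$ in unit time. The maps $x^\nu(1;\cdot)$ are uniformly Lipschitz, so $\cL\cap\cC=\emptyset$. By compactness, there are $\eta>0$ and finitely many controls such that each $x\in\cL$ has $\|J(x,\nu)\|\ge6\eta$ for one of them.

Fix a small $\delta>0$. Extend these controls by $\mu$ to a common duration $L$, so large that they and $\mu$ send the unit sphere into the ball of radius $\delta$. This does not change $J$. For $x\in\cL$ and its control $\nu$, we then have
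\begin{equation}\label{eq:two}
\Big\|\int_0^Lx^\nu(\tau;x)\,d\tau-\int_0^Lx^\mu(\tau;x)\,d\tau\Big\|\ge5\eta .
\end{equation}

On the event on the right side of the lemma, consider a block of duration $1$ that ends within one step of the first exceedance of $y$ after time $m$. By \eqref{eq:sure}, its starting time $t$ exceeds $m$ and tends to infinity with $y$, and $cy\le\|\Delta_t\|\le y$. By Lemma~\ref{lem:follow}(b) the block follows some control, so $\Delta_t/\|\Delta_t\|\in\cL$. Hence, on this event, the stopping time
\[
t_*=\min\{t>m:\|\Delta_t\|\ge cy,\ \Delta_t/\|\Delta_t\|\in\cL\}
\]
is at most $k$.

Condition on $\cF_{t_*}$, with $t_*\le k$, and put $R=\|\Delta_{t_*}\|/\alpha_{t_*}\ge cy/\alpha_m$. By \eqref{eq:two}, whatever has been accumulated in $B_{m,n}$ so far, one of the controls $\nu$ and $\mu$ has the following property. If the next block follows it with a small enough accuracy, then at the end of the block the partial sum of $B_{m,n}$ has norm at least $2\eta R$, and the iterate error has norm at most $2\delta\|\Delta_{t_*}\|$. By Lemma~\ref{lem:follow}(a), this has conditional probability at least $e^{-Ck^\omega}$. The block ends before time $n$.

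It remains to bound the later terms. We have $\|x-\psi(x)\|\le\min(\|x\|,\|x\|^2)$, and $a\mapsto\min(\sqrt a,a)$ is concave and subadditive. So \eqref{eq:ms} gives, for large $t$,
\[
\E\Big[\sum_{t<j\le n}\|\Delta_j-\psi_j\|\;\Big|\;\cF_t\Big]\le C\|\Delta_t\|/\alpha_t+Cn^{1-\omega}.
\]
With conditional probability at least $1/2$, the later terms thus contribute at most $C\delta R+Cn^{1-\omega}$, where $C$ does not depend on $\delta$. Choose $\delta\le\eta/C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
(a) By Lemma~\ref{lem:energy}(b), no burst occurs after time $y^\eta$, except with probability $\exp(-cy^{\eta\omega})$. If none does, then $\|B_{0,n}\|\le y^\eta D$. This proves the upper bound.

For the lower bound, explosiveness gives $\Pb(D>y\log n)\ge\exp(-C\log^\beta n)$. Let $k=\lceil C_1\log^\beta n\rceil$. Since $\omega\beta+1=\beta$, Lemma~\ref{lem:energy}(b) shows that, for large $C_1$, at least half of this probability comes from exceedances before time $k$. Apply Lemma~\ref{lem:visible} with $m=0$ and the level $y\log n$, noting that $k^\omega=o(\log^\beta n)$ and $n^{1-\omega}=o(y)$.

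(b) The first claim is Lemma~\ref{lem:energy}(b) at the level $1$. For the second, note that $\log(y\alpha_m)$ is of order $\log n$, which is $o(m^{1-\omega})$. Put $u=\alpha_m^{-1}\log^2n$ and $k=\lceil u^{1/\omega}\rceil$. By Lemma~\ref{lem:energy}, outside an event of the negligible probability $2e^{-cu}$, there is no burst after time $k$, and bursts occupy at most $C(k^{1-\omega}+u)\le Cu$ steps before it. Then $\|B_{m,n}\|\le Cu\sup_{t\ge m}\|\Delta_t\|$, and Lemma~\ref{lem:late} gives the upper bound on the probability. The lower bound follows from Lemmas~\ref{lem:late} and~\ref{lem:visible}, applied with $k=\lfloor3m/2\rfloor$ and the level $y\alpha_m\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:burn}(b)]
Choose $k\in[\sqrt n,n]$ with $\varpi_{n,k}\ge1/(2n)$, and let $t=k-\lceil C_1\alpha_k^{-1}\log n\rceil\ge k/2$, with $C_1$ large. Since $D<\infty$ almost surely, $\max_{j\le t}\|\Delta_j\|\le C$ with probability at least $1/2$. Fix a unit vector $e$. Starting at time $t$, use Lemma~\ref{lem:steer} to go to the origin, move along the ray to $n^2e$, wait there until time $k$, and return along the ray. This takes $O(n^\omega\log n)$ steps, so it has probability at least $\exp(-Cn^\omega\log n)$.

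Up to the return we have $e^\top\Delta_j\ge-C$, and $e^\top\Delta_k\ge n^2/2$. By \eqref{eq:ms}, the later terms of the weighted sum add up to $O(1)$ with conditional probability at least $1/2$. The weighted sum then has norm at least $n/4-C$.
\end{proof}

\section{The richness condition}\label{app:rich}
Let $d,A\ge2$, and let $\mathcal E$ be a finite $1/8$-net of the unit sphere. A simple cycle of possible transitions has \emph{type} $(e,e')\in\mathcal E^2$ if two conditions hold at each of its states. The action played has a feature within $\gamma/128$ of $\gamma e/16$, and some other action has a feature within $1/4$ of $e'$.

\begin{lemma}
If cycles of all types occur, then A\ref{a5} holds for all rewards in $[0,1]$ and all $\lambda>0$.
\end{lemma}
\begin{proof}
Given $\theta$ and a unit vector $v$, choose $e$ within $1/8$ of $v$ and $e'$ within $1/8$ of the direction of $\theta$ (any $e'$ if $\theta=0$). At the states of a cycle of this type, $V_\theta\ge\|\theta\|/2$ and $V_\theta\ge\lambda\log A-\|\theta\|$. Hence $V_\theta\ge\|\theta\|/4+\lambda(\log A)/6$.

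Along the cycle, $\|\phi\|\le\gamma/8$, so the temporal difference is at least $\gamma\|\theta\|/8+\gamma\lambda(\log A)/6$. Also $v^\top\phi\ge\gamma/32$. The uniform measure $\nu\in\cM$ on the cycle therefore satisfies $v^\top F(\theta,\nu)\ge c(1+\|\theta\|)$. Since $v$ is arbitrary and $F(\theta,\cM)$ is compact and convex, A\ref{a5} follows.
\end{proof}

Suppose that the process has $N$ state-disjoint cycles of bounded length, and that the features are i.i.d.\ with full support in the unit ball. Each cycle has each type with probability bounded below. So, for fixed $d$, A\ref{a5} holds with probability at least $1-Ce^{-cN}$.

The condition is compatible with A\ref{a4}. For spanning features, the matrix inequality in A\ref{a4} is automatic when $\gamma^2<\min_{s,a}\pi_b(a|s)$. For any $\gamma$, it persists when finitely many rarely visited states with self-loops, one for each type, are added to a problem that satisfies it. Finally, A\ref{a5} implies $\Sigma_\infty\succ0$, because a function $v^\top\varepsilon$ with zero long-run variance sums to zero along every cycle.

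\end{document}
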